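\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\df}{\stackrel{def}{=}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Best possible accuracy of tame estimates for the Bell function,}

{\bf with a probabilistic application}

\vspace{5mm}

{\bf Abstract}
\end{center}

We find asymptotically the smallest gap between tame lower and upper bounds for the Poisson moments $B(p,\beta)$, in the range $p\ge 2\beta$, as $p/\ln(p/\beta)\to\infty$. Here ``tame'' means definable in an o-minimal expansion of ${\mathbb R}_{{\cal G},\exp}$. This covers all finite real formulas in $\exp$, $\ln$ and the Gamma and Lambert functions of a positive argument, but not the integer part. In particular, no tame function gives the Bell numbers exactly, and the best relative accuracy attainable by one is $\exp(-(2\pi^2+o(1))\,n/\ln^2 n)$.

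\section{Definitions. Notation. Earlier results. The problem.}

{\bf Definition 1.1.} Let $\tau[\beta]$ be a Poisson random variable with mean $\beta>0$. The {\it Bell function} is its moment of order $p>0$:
$$
B(p,\beta)\df {\bf E}\,\tau[\beta]^p=e^{-\beta}\sum_{k=1}^{\infty}\frac{k^p\beta^k}{k!}. \eqno(1.1)
$$
The values $B(n,1)$, $n=1,2,\ldots$, are the Bell numbers. We write $|\eta|_p=({\bf E}|\eta|^p)^{1/p}$.

We work in the domain $D=\{(p,\beta):\ p\ge2,\ 0<\beta\le p/2\}$. The Lambert value $W>0$ and the number $x$ are defined by
$$
We^{W}=p/\beta,\qquad x\df p/W=\beta e^{W}. \eqno(1.2)
$$
On $D$ we have $W>0.85$ and $W\asymp\ln(p/\beta)$. The largest terms of (1.1) have index close to $x$.

Moser and Wyman [13] proved, for $\beta=1$ and integer $p\to\infty$, that
$$
B(p,\beta)\sim x^pe^{x-p-\beta}/\sqrt{1+W}; \eqno(1.3)
$$
see also de Bruijn [4, Ch.~6]. Asymptotic expansions with $\beta$ fixed or proportional to $p$ are given by Elbert [10] and Paris [15].

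Among the non-asymptotic results, Berend and Tassa [3] showed that $B(n,1)<(0.792\,n/\ln(n+1))^n$. Ostrovsky and Sirota [14] gave two-sided bounds for $B^{1/p}(p,\beta)$ when $p\ge2\beta$, with main term $p/(e\ln(p/\beta))$ and constants depending on $\beta$. They also asked for a Lambert-type approximation in both variables. Ahle [1] proved, for all $p,\beta>0$, that
$$
B(p,\beta)\le x^pe^{x-p-\beta}\le\big(p/\ln(1+p/\beta)\big)^p. \eqno(1.4)
$$

Each of these bounds is a finite formula. To ask how far they can be improved, we need a class which contains them and their possible successors.

{\bf Definition 1.2.} Let ${\mathbb R}_{{\cal G},\exp}$ be the real field with multisummable series and exponentiation. It is o-minimal, by van den Dries and Speissegger [9]. Fix any o-minimal expansion of it. A set or a function is called {\it tame} if it is definable, with real parameters, in this structure.

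The arithmetic operations and $\exp$ are tame. So are $\ln$, $\Gamma$ and the Lambert function on $(0,\infty)$, and the restrictions of real analytic functions to compact intervals. Tameness is preserved by composition, definition by cases, inversion, differentiation, limits, and $\sup$ or $\inf$ over real parameters. With the Pfaffian closure [17] one may also allow primitives of continuous functions of one variable.

The integer part and the sine on the whole line are not tame. Sums of variable length and suprema over the integers, such as the largest term of (1.1) used in [14], are not among the permitted operations.

We shall use four known facts. The first three are in [7].

{\bf (T1)} A tame subset of ${\mathbb R}$ is a finite union of points and intervals.

{\bf (T2)} A tame function on $(a,\infty)$ is eventually $C^1$, and eventually constant or strictly monotone. In particular it has a limit in $[-\infty,\infty]$.

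{\bf (T3)} A tame map has a tame right inverse on its image.

{\bf (T4)} Let $R>0$, $\pi/2<\phi<\pi$, and for $j=0,1,\ldots$ put
$$
S_j=\{z\in{\mathbb C}:\ 0<|z|<R,\ |\arg z|<\phi\}\cup\{z:\ |z|<R/(j+1)\}. \eqno(1.5)
$$
Let $f_j$ be holomorphic on $S_j\times S_j$, with $|f_j|\le Ce^{-cj}$ for some $C,c>0$. If $f=\sum_j f_j$ is real on $[0,R/2]^2$, then its restriction to this square is tame.

Indeed, after rescaling, such an $f$ is one of the functions which generate ${\mathbb R}_{\cal G}$. This is the case $K=\{(1,0),(0,1)\}$ of the definition in [9, Section 2], which follows Tougeron [18].

We now introduce the quantity which gives the answer. Throughout, $\log$ and complex powers are principal. For real $\theta$, let $\omega(\theta)$ be the unique solution in ${\mathbb C}\setminus(-\infty,0]$ of
$$
\omega+\log\omega=\ln(p/\beta)+i\theta .
$$
For $p/\beta\ge2$ it depends analytically on the right-hand side [5]. The numbers $W_m=\omega(2\pi m)$, $m\in{\mathbb Z}$, are the branches of the Lambert function at $p/\beta$. Thus $W_0=W$ and $W_{-m}=\overline{W_m}$. Put $\psi(\omega)=\log\omega-1/\omega$ and
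$$
\Lambda\df p\,\big(\psi(W_1)-\psi(W)\big)+\frac12\log\frac{1+W_1}{1+W},\qquad q\df e^{-\re\Lambda},\qquad \xi\df\frac{\im\Lambda}{2\pi}. \eqno(1.6)
$$
We shall see that $0<q<1$. Finally, let
$$
\Theta(\xi,q)\df\sum_{m\in{\mathbb Z}}q^{m^2}e^{2\pi im\xi},\qquad \Phi(q)\df\ln\frac{\Theta(0,q)}{\Theta(1/2,q)}. \eqno(1.7)
$$

\vspace{2mm}

{\bf Our purpose is to prove that, on $D$ and as $x\to\infty$, the smallest possible value of $\ln(U/L)$ for positive tame bounds $L\le B\le U$ is asymptotically $\Phi(q)$.}

\vspace{2mm}

More precisely, let $\delta>0$. Some tame pair has $\ln(U/L)\le(1+\delta)\Phi(q)$ on all of $D$ (Proposition 5.1). Every tame pair has $\ln(U/L)\ge(1-\delta)\Phi(q)$ at {\it every} point with $x$ large enough (Proposition 6.1). The Bell numbers are treated in Proposition 4.1, the Lambert-type approximation in Corollary 6.1, and moment inequalities in Section 7. The functions attaining the optimum contain an explicit integral. We prove that they are tame, not that they are finite combinations of $\exp$, $\Gamma$ and $W$.

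The closest negative results known to us are qualitative. Klazar [11] proved that the ordinary generating series of the Bell numbers satisfies no algebraic differential equation. Van den Dries, Macintyre and Marker [8] proved that $\Gamma$ is not definable from $\exp$ and restricted analytic functions. That oscillation rules out elementary formulas is an old idea; for sequences see [2].

The difficulty here is that, for fixed $\beta$, the oscillation of $B$ is smaller than every term of its asymptotic series. We therefore split off the non-oscillating part exactly and prove that it is tame. The model for this step is the treatment of $\Gamma$ in [9].

Below, $c$ and $C$ denote positive constants which may change from line to line.

\section{General approach. An exact expansion and its tame part.}

{\bf A. The branches of the Lambert function.}

For $\theta>0$ the defining equation gives
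$$
\re\omega=\ln\frac{p}{\beta|\omega|},\qquad \im\omega=\theta-\arg\omega>0,\qquad \omega'=\frac{i\omega}{1+\omega},\qquad \frac{d}{d\theta}\psi(\omega)=\frac{i}{\omega}. \eqno(2.1)
$$
Hence $(\ln|\omega|)'=\im\omega/|1+\omega|^2>0$, so $|\omega|$ increases and $\re\omega\le W$. Moreover,
$$
\cos\arg\omega\ge-\frac{\ln(|\omega|/2)}{|\omega|}\ge-\frac1{2e}>-\frac15 .
$$
We fix from now on $\phi=\arccos(-1/5)=1.772\ldots$ Then
$$
0<\arg\omega<\phi,\qquad |\omega|^2\le2(W^2+\theta^2),\qquad \im\omega\ge\max(\theta/2,\,4.5)\ \mbox{ for }\theta\ge2\pi. \eqno(2.2)
$$

The difference $\psi(W_1)-\psi(W)=i\int_0^{2\pi}d\theta/\omega$ has positive real part. Its imaginary part $\arg W_1+\im W_1/|W_1|^2$ is also positive.

The logarithm in (1.6) has the same two properties, because $\im W_1>0$ and $|1+W_1|>1+W$. The last inequality follows from (2.2) if $W<1$. If $W\ge1$, it follows from $|1+\omega|^2=1+2\ln(p/\beta)+|\omega|^2-2\ln|\omega|$.

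For $W\to\infty$ and $0\le\theta\le2\pi$, (2.1) gives $\omega=W+i\theta+O(1/W)$. Therefore
$$
\psi(W_1)-\psi(W)=\frac{2\pi i}{W}+\frac{2\pi^2}{W^2}+O(W^{-3}),\qquad \log\frac{1+W_1}{1+W}=\frac{2\pi i}{W}+O(W^{-2}).
$$
Using continuity for bounded $W$, we conclude that on $D$
$$
\ln(1/q)\asymp p/W^2,\qquad \xi\asymp x, \eqno(2.3)
$$
$$
\ln\frac1q=\frac{2\pi^2p}{W^2}\Big(1+O\Big(\frac1W+\frac1p\Big)\Big),\qquad \xi=x+O\Big(\frac{p}{W^3}+\frac1W\Big). \eqno(2.4)
$$
The functions $q$ and $\xi$ are tame. Indeed, in polar coordinates their definition involves the sine and the cosine only on $[0,\pi]$.

\vspace{2mm}

{\bf B. An auxiliary integral.}

Consider the set
$$
\Omega=\{|w|\le1/4\}\cup\{(\re w)^2\le{\textstyle\frac35}|w|^2\}\subset{\mathbb C}.
$$
It is star-shaped about $0$, and $|1+w|^2\ge2/5$ on it. For $w\in\Omega$ put
$$
u=2\log(1+w)=2w\int_0^1\frac{ds}{1+sw}.
$$
Then $|u/w|^2\le10$, $\re u\ge-1$ and $|\im u|\le2\pi$. Define
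$$
Q(w,\kappa)\df1+\int_0^1\frac{2s\,ds}{1+sw}+\frac{u^2}{w^2}\int_0^1\frac{\kappa s\,ds}{1+s\kappa u}. \eqno(2.5)
$$
Direct integration gives $Q(0,\kappa)=2+2\kappa$ and
$$
w^2Q=w^2+2w-b(w),\qquad b(w)=\int_0^1\frac{u\,ds}{1+s\kappa u}=\frac1\kappa\log(1+\kappa u). \eqno(2.6)
$$
Our integral is
$$
J(z,\kappa)\df\sqrt{\frac2\pi}\int_{-\infty}^{\infty}\frac{\exp(-t^2Q(w,\kappa))}{(1+w)(1+\kappa u)}\,dt,\qquad w=it\sqrt z. \eqno(2.7)
$$

{\bf Lemma 2.1.} {\it There are absolute constants $R\in(0,1/16)$ and $c>0$ such that $w=it\sqrt z\in\Omega$ and
$$
\re Q(w,\kappa)\ge c,\qquad |1+s\kappa u|\ge c\quad(0\le s\le1) \eqno(2.8)
$$
in each of the following cases, with $t$ real:

(a) $t^2\le j+1$, $z\in S_j$, and $\kappa=\kappa_0+\eta$ with $\kappa_0\in[0,1.2]$, $\eta\in S_j$;

(b) $(p,\beta)\in D$, $m\in{\mathbb Z}$, $z=W_m/p$ and $\kappa=1/W_m$.}

{\bf Proof.} The inclusion $w\in\Omega$ follows from $\sin^2(\phi/2)=3/5$ and $\sqrt R<1/4$.

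{\it Step 1: real $\kappa\in[0,1.2]$ and arbitrary $w\in\Omega$.} The number $u$ is real only for real $w$, and then $u\ge2\ln(3/4)>-0.6$. So $1+s\kappa u\ne0$. Its modulus is at least $1$ if $\re u\ge0$, and the part of $\Omega$ where $\re u\le0$ is compact. Hence $|1+s\kappa u|\ge c_1$ for an absolute constant $c_1>0$.

The function $b$ maps the upper half-plane into itself, is real analytic on $[-1/4,\infty)$, and vanishes at $0$. Its Nevanlinna representation [6, Ch.~II] can therefore be written as
$$
b(w)=\int_{[0,4)}\frac{w}{1+yw}\,\nu(dy),
$$
where $\nu$ is a positive measure of mass $b'(0)=2$. By (2.6),
$$
Q=1+\int\frac{y\,\nu(dy)}{1+yw},\qquad \int y\,\nu(dy)=Q(0,\kappa)-1\le3.4 .
$$
If $|w|\le1/4$, this gives $\re Q\ge1$.

On the cone $(\re w)^2\le\frac35|w|^2$ we have $\re(1+w)^{-1}\ge-\gamma$ with $\gamma=0.291$. Indeed,
$$
\gamma|1+w|^2+1+\re w\ge\gamma|w|^2-(2\gamma+1)\sqrt{3/5}\,|w|+\gamma+1,
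$$
and the discriminant on the right is $1-\frac25(2\gamma+1)^2<0$. Applying this to $yw$, we get $\re Q\ge1-3.4\gamma>0.01$.

{\it Step 2: case (a).} Take $R\le c_1/2$. If $|\eta u|\le c_1/2$, then $|1+s\kappa u|\ge c_1/2$ by Step 1.

Suppose that $|\eta u|>c_1/2$. Since $|u|\le4\sqrt{R(j+1)}\le j+1$, the point $\eta$ cannot lie in the small disc of (1.5). Thus $|\arg\eta|<\phi$, and so $|\arg\kappa|<\phi$. Also $|u|>c_1/(2R)$, which for small $R$ forces $|\arg u|\le1/2$. Therefore $|\arg(\kappa u)|<5\pi/6$ and $|1+s\kappa u|\ge1/2$.

In both cases (2.5) gives $|Q(w,\kappa)-Q(w,\kappa_0)|\le C|\eta|\le CR$. For small $R$, (2.8) now follows from Step 1.

{\it Step 3: case (b).} For $m=0$ use Step 1. By conjugation it remains to treat $m\ge1$. Put $\vartheta=\arg W_m$, so that $\im W_m=2\pi m-\vartheta$. According to the sign of $t$ we have $\arg w=\vartheta/2\pm\pi/2$, and $\arg(1+w)$ lies between $0$ and $\arg w$. So the point $\zeta=W_m+su$ satisfies
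$$
(2m-1)\pi<\im\zeta<(2m+1)\pi. \eqno(2.9)
$$
We have $\im W_m\le2\pi m\le2|\zeta|$ and $-\im W_m\le\re W_m\le|\zeta|+1\le2|\zeta|$. Hence $|1+s\kappa u|=|\zeta|/|W_m|\ge1/4$.

The last term of (2.5) equals $(u/w)^2\int_0^1s\,ds/\zeta$. If $t\le0$, then $\re w\ge0$ and $|u/w|\le2$. Since $|\zeta|\ge\pi$, we obtain $\re Q\ge1-2/\pi$.

If $t>0$, then $\im u>0$, so $|\zeta|\ge4.5$ by (2.2). Write $\re w=-a|w|$, where $a^2\le3/5$. Put $v=s|w|$ and $N=|1+sw|^2=1-2av+v^2$. The Cauchy--Schwarz inequality gives $|u/w|^2\le4\int_0^1ds/N$, so that
$$
\re Q\ge1+\int_0^1\frac{2s(1-av)-4/9}{N}\,ds. \eqno(2.10)
$$
Let $g(s)$ be linear on $[0,\frac12]$ and on $[\frac12,1]$, with values $1.2,\ 0.7,\ 0.9$ at $s=0,\frac12,1$. Minimizing over $v$, we find
$$
gN+2s(1-av)\ge g+2s-\frac{a^2(g+s)^2}{g}\ge\frac25(g+2s)-\frac{3s^2}{5g}.
$$
The right side is concave on each of the two intervals. Its values at $s=0,\frac12,1$ are $0.48$, $0.465\ldots$ and $0.493\ldots$, all greater than $4/9$. So the integrand in (2.10) is at least $-g$, and $\re Q\ge1-\int_0^1g\,ds=1/8$. $\Box$

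By the lemma, the numbers $J_m=J(W_m/p,1/W_m)$ are bounded uniformly in $m$ and in $(p,\beta)\in D$. For $|m|\le1$ we have $|W_m/p|\le C/x$. Dominated convergence therefore gives, uniformly on $D$,
$$
J_m=(1+1/W_m)^{-1/2}+o(1),\qquad x\to\infty,\quad |m|\le1. \eqno(2.11)
$$

\vspace{2mm}

{\bf C. The expansion.}

It is classical that the $W_m$ are the saddle points of this problem [4], [15]. We need their contributions exactly.

{\bf Proposition 2.1.} {\it For $(p,\beta)\in D$,}
$$
B(p,\beta)=\sum_{m\in{\mathbb Z}}I_m,\qquad I_m=\frac{\Gamma(p+1)e^{-\beta}}{\sqrt{2\pi p}}\ e^{-p\psi(W_m)}\,W_m^{-1/2}\,J_m. \eqno(2.12)
$$

{\bf Proof.} For $k\ge0$, Laplace inversion gives
$$
k^p=\frac{\Gamma(p+1)}{2\pi i}\int_{\re\zeta=1}e^{k\zeta}\zeta^{-p-1}\,d\zeta .
$$
By absolute convergence we may sum under the integral:
$$
B(p,\beta)=\frac{\Gamma(p+1)e^{-\beta}}{2\pi i}\int_{\re\zeta=1}\exp(\beta e^{\zeta})\,\zeta^{-p-1}\,d\zeta .
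$$
Cut the line at the heights $(2m+1)\pi$. At each cut insert the horizontal ray to $+\infty$, traversed in both directions. The integrals over these rays converge, and they tend to $0$ as $|m|\to\infty$. We obtain a sum of integrals over contours going from $+\infty+(2m-1)\pi i$ to $+\infty+(2m+1)\pi i$.

Replace the $m$th contour by the curve $\zeta=W_m+u$, $t\in{\mathbb R}$, with the notation of Lemma 2.1(b). This curve has the same asymptotes, near which $\re e^\zeta\to-\infty$. For $m\ne0$ it stays in the strip (2.9), and for $m=0$ it stays in the right half-plane. So the cut $(-\infty,0]$ is not crossed.

On the new curve,
$$
\beta e^\zeta=\frac{(1+w)^2}{z},\qquad \zeta=W_m(1+\kappa u),\qquad p=\frac1{z\kappa},\qquad d\zeta=\frac{2i\sqrt z}{1+w}\,dt .
$$
By (2.6), $\beta e^\zeta-p\log\zeta=-p\psi(W_m)-t^2Q$. Substitution gives (2.12). $\Box$

Denote the central term by $M=M(p,\beta)\df I_0$. By (2.11) and Stirling's formula, uniformly on $D$,
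$$
M\sim x^pe^{x-p-\beta}/\sqrt{1+W},\qquad x\to\infty. \eqno(2.13)
$$

{\bf Proposition 2.2.} {\it There is an absolute constant $x_1$ such that $M$ is positive and tame on $D\cap\{x\ge x_1\}$.}

{\bf Proof.} Fix $\kappa_0\in[0,1.2]$. Let $f_j(z,\eta)$ be the part of the integral $J(z,\kappa_0+\eta)$ taken over $j\le t^2\le j+1$. This range is symmetric in $t$, so $f_j$ is an even function of $\sqrt z$. By Lemma 2.1(a), it is holomorphic on $S_j\times S_j$, and $|f_j|\le Ce^{-cj}$ there.

For $z,\eta\ge0$ the change $t\mapsto-t$ conjugates the integrand, so the sum is real. By (T4), $J$ is tame on $[0,R/2]\times[\kappa_0,\kappa_0+R/2]$. Finitely many such rectangles cover $[0,R/2]\times[0,1.2]$. Hence $J_0=J(1/x,1/W)$ is tame for $x\ge2/R$.

The other factors of $I_0$ are tame, and positivity follows from (2.13). $\Box$

\section{The oscillating factor. A uniform estimate.}

{\bf A. The theta function.}

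Write $q=\exp(-2\pi^2\sigma^2)$ with $\sigma>0$. Jacobi's triple product and Poisson summation give
$$
\Theta(\xi,q)=\prod_{j\ge1}(1-q^{2j})\big(1+2q^{2j-1}\cos2\pi\xi+q^{4j-2}\big)=\frac{1}{\sigma\sqrt{2\pi}}\sum_{k\in{\mathbb Z}}e^{-(k-\xi)^2/(2\sigma^2)}. \eqno(3.1)
$$
Thus $0<\Theta(1/2,q)\le\Theta(\xi,q)\le\Theta(0,q)$. The function $\Phi$ is positive and continuous, and
$$
\Phi(q)\sim4q\quad(q\to0),\qquad \Phi(q)\sim\frac1{8\sigma^2}\quad(q\to1). \eqno(3.2)
$$
We also have
$$
|\partial_\xi\ln\Theta(\xi,q)|\le C\,\Phi(q). \eqno(3.3)
$$
For $q\le1/2$ this is clear from (1.7). For $q\ge1/2$, the derivative equals $(\bar k-\xi)/\sigma^2$, where $\bar k$ is the mean of $k$ with the Gaussian weights in (3.1). This mean increases with $\xi$ and equals $\xi$ at the integers, so $|\bar k-\xi|\le1$.

The functions $\Theta(0,q)$ and $\Theta(1/2,q)$ are tame, and hence so is $\Phi$. Indeed, they are analytic on $[0,1/2]$. For $q\ge1/2$, the corresponding sums in (3.1) are power series in $e^{-1/(8\sigma^2)}$, a variable which stays in a compact subset of $[0,1)$.

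\vspace{2mm}

{\bf B. The estimate.}

{\bf Proposition 3.1.} {\it Uniformly on $D$, as $x\to\infty$,}
$$
\ln B(p,\beta)=\ln M+\ln\Theta(\xi,q)+o(\Phi(q)). \eqno(3.4)
$$

{\bf Proof.} It suffices to consider sequences in $D$ with $x\to\infty$, along which $p/W^2$ either tends to infinity or stays bounded. Note that $p=xW\to\infty$.

{\it Case 1: $p/W^2\to\infty$.} Here $q\to0$. By (2.11), $I_1/I_0=e^{-\Lambda}(1+o(1))$. For $m\ge2$, (2.1) and (2.2) give
$$
\re\big(\psi(W_m)-\psi(W_1)\big)=\int_{2\pi}^{2\pi m}\frac{\im\omega}{|\omega|^2}\,d\theta\ge\frac18\ln\frac{W^2+4\pi^2m^2}{W^2+4\pi^2}.
$$
Recall that $|W_m|\ge|W_1|$ and $|J_m|\le C$, while $|J_1|\ge c$ for large $x$. For $p\ge8$, Bernoulli's inequality yields
$$
\sum_{m\ge2}\Big|\frac{I_m}{I_1}\Big|\le C\sum_{m\ge2}\Big(1+\frac{cm^2}{W^2}\Big)^{-p/8}\le\frac{CW^2}{p}\to0 .
$$
Since $I_{-m}=\overline{I_m}$, we conclude that
$$
B/M=1+2q\cos2\pi\xi+o(q). \eqno(3.5)
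$$
By (1.7) and (3.2), this is (3.4).

{\it Case 2: $p/W^2=x/W$ is bounded.} Here $W\to\infty$. By (2.4), $\sigma^2\sim x^2/p$ is bounded and $\xi=x+o(1)$. Put
$$
T(y)=e^{-\beta}y^p\beta^y/\Gamma(y+1),\qquad \ell(y)=\ln T(y),\qquad y>0, \eqno(3.6)
$$
so that $B=\sum_{k\ge1}T(k)$. The function $\ell$ is concave, and by (1.2)
$$
\ell'(x)=\ln x-\frac{\Gamma'(x+1)}{\Gamma(x+1)}=O(1/x),\qquad \ell''(y)=-\frac{p}{y^2}+O(1/y).
$$
Fix $H\ge2$. By Taylor's formula, uniformly for $|y-x|\le H$,
$$
\ell(y)-\ell(x)=-\frac{(y-\xi)^2+o(1)}{2\sigma^2}. \eqno(3.7)
$$
Concavity then shows that eventually $\ell(y)-\ell(x)\le-H|y-x|/(3\sigma^2)$ for $|y-x|\ge H$. The same bound holds for $-(y-\xi)^2/(2\sigma^2)$.

Compare the two sums $\sum_{k\ge1}T(k)/T(x)$ and $\sum_{k\in{\mathbb Z}}e^{-(k-\xi)^2/(2\sigma^2)}$. In each of them, the term nearest to $\xi$ is eventually at least $e^{-1/(7\sigma^2)}$. So the share of the terms with $|k-x|>H$ is at most
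$$
2e^{-(H^2/3-1/7)/\sigma^2}\big/\big(1-e^{-H/(3\sigma^2)}\big).
$$
This tends to $0$ as $H\to\infty$, uniformly for bounded $\sigma$. Together with (3.7) and (3.1), it gives
$$
\ln\big(B/T(x)\big)=\ln\big(\sigma\sqrt{2\pi}\,\Theta(\xi,q)\big)+o(\sigma^{-2}).
$$
By Stirling's formula, $T(x)\sim x^pe^{x-p-\beta}/\sqrt{2\pi x}$. So (2.13) gives $M\sim\sigma\sqrt{2\pi}\,T(x)$. Finally, $\Phi(q)\ge c\,\sigma^{-2}$ for bounded $\sigma$, and (3.4) follows. $\Box$

\section{Main result. One variable. The Bell numbers.}

In this section $\beta>0$ is fixed; the choice $\beta=1$ gives the Bell numbers. Let $q_n$ be the value of $q$ at the integer $p=n$. By (2.4),
$$
q_n=\exp\Big(-(2\pi^2+o(1))\frac{n}{\ln^2n}\Big). \eqno(4.1)
$$

{\bf Proposition 4.1.} {\it For every tame function $F$ on a half-line $(a,\infty)$,
$$
\limsup_{n\to\infty}\ \frac1{q_n}\left|\frac{F(n)}{B(n,\beta)}-1\right|\ \ge\ 2, \eqno(4.2)
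$$
with equality for $F=M(\cdot,\beta)$. Moreover, $|F(n)/B(n,\beta)-1|\ge q_n/n$ for all $n$ outside a set of density zero.}

{\bf Proof.} By Proposition 2.2, the function $g=(F/M-1)/q$ is tame for large $p$. So it has a limit $\lambda\in[-\infty,\infty]$. By (3.5),
$$
\frac1{q_n}\Big(\frac{F(n)}{B(n,\beta)}-1\Big)=(1+o(1))\big(g(n)-2\cos2\pi\xi(n)+o(1)\big). \eqno(4.3)
$$

The function $\xi(p)\asymp p/\ln p$ is tame. By (T2), $\xi'$ is eventually monotone, and both $\xi'(p)$ and $p\,\xi'(p)$ have limits. The growth of $\xi$ forces these limits to be $0$ and $+\infty$. These are the hypotheses of Fej\'er's theorem [12, Ch.~1], so the sequence $\xi(n)$ is uniformly distributed modulo $1$.

Hence the upper limit in (4.2) equals $|\lambda|+2$. For $F=M$ we have $\lambda=0$.

If $\lambda$ is infinite, the last assertion is immediate from (4.3). If it is finite, then for each $\delta>0$ all large exceptional $n$ satisfy $|\lambda-2\cos2\pi\xi(n)|\le\delta$. The density of such $n$ tends to $0$ with $\delta$. $\Box$

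{\bf Remark 4.1.} Thus no tame function equals the Bell numbers for all large $n$, or even on a set of positive upper density. By contrast, $n!=\Gamma(n+1)$ is given exactly by a tame function.

\section{Main result. Two variables. Upper bound for the gap.}

Fix $\delta>0$. By Proposition 3.1, there is $K\ge x_1$ such that for $x\ge K$ the tame functions
$$
L=M\,\Theta(1/2,q)\,e^{-\delta\Phi(q)/2},\qquad U=M\,\Theta(0,q)\,e^{\delta\Phi(q)/2} \eqno(5.1)
$$
satisfy $L\le B\le U$. For them $\ln(U/L)=(1+\delta)\Phi(q)$.

Now let $x<K$. Then $p/W^2=x/W$ is bounded, so $\Phi(q)\ge c(K)>0$ by (2.3) and (3.2). For integers $k\ge2x$, the terms (3.6) satisfy
$$
\frac{T(k+1)}{T(k)}\le e^{p/k}\,\frac{xe^{-W}}{k+1}\le\frac12e^{-W/2}. \eqno(5.2)
$$
Choose positive integers $k_0\ge2K$ and $N$ with $2^{-N}\le c(K)$. In this region put
$$
L=\sum_{k=1}^{k_0+N}T(k),\qquad U=(1+2^{-N})L .
$$
The sum has fixed length, so it is tame, and $L\le B\le U$ by (5.2). We have proved the following.

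{\bf Proposition 5.1.} {\it For every $\delta>0$ there are positive tame functions $L,U$ such that, everywhere on $D$,}
$$
L\le B\le U,\qquad \ln(U/L)\le(1+\delta)\,\Phi(q). \eqno(5.3)
$$

\section{Main result. Two variables. Lower bound for the gap.}

We now show that neither bound in (5.1) can be essentially improved, even along a single tame curve on which $x\to\infty$.

{\bf Proposition 6.1.} {\it Let $E\subset D$ be tame, let $L,U$ be positive tame functions on $E$, and let $\delta>0$.

(a) Suppose that $L\le B\le U$ on $E$. Then there is $K$ such that, at every point of $E$ with $x\ge K$,
$$
U\ge M\,\Theta(0,q)\,e^{-\delta\Phi(q)/2},\qquad L\le M\,\Theta(1/2,q)\,e^{\delta\Phi(q)/2}, \eqno(6.1)
$$
and consequently
$$
\ln(U/L)\ge(1-\delta)\,\Phi(q). \eqno(6.2)
$$

(b) Suppose only that $L\le B\le U$ at the points of $E$ with integer $p$. Then there is $K$ such that (6.1) and (6.2) hold at every point of $E$ with $\min(x,W)\ge K$.}

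{\bf Proof.} Let $E'$ be the set of points of $E$ with $x\ge x_1$ at which the first inequality of (6.1) fails. It is tame, by Proposition 2.2.

(a) Suppose that $x$ is unbounded on $E'$. By (2.3), the tame set $\xi(E')$ is unbounded above. By (T1), it contains all large integers. Choose points of $E'$ at which $\xi$ takes these values. Along them $x\to\infty$, and (3.4) gives
$$
\ln B=\ln\big(M\,\Theta(0,q)\big)+o(\Phi(q))>\ln U \eqno(6.3)
$$
eventually. This contradicts $B\le U$.

(b) Suppose that $v=\min(x,W)$ is unbounded on $E'$. By (T1) and (T3), $E'$ contains a tame curve parametrized by all large values of $v$. On this curve $p=xW\ge v^2$. By (T2), we may therefore use $p$ as the parameter, and it runs over a half-line.

Along the curve, $\xi(p)\asymp p/W$ tends to infinity and is $o(p)$. Since $\xi'$ has a limit, that limit is $0$. Hence there is a sequence of integers $n\to\infty$ for which the distance from $\xi(n)$ to ${\mathbb Z}$ tends to $0$. By (3.3) and (3.4), we obtain (6.3) at these points, which is again a contradiction.

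The second inequality of (6.1) is proved in the same way, with ${\mathbb Z}+1/2$ in place of ${\mathbb Z}$. $\Box$

For example, on the curve $\beta=\exp(-p^{3/4})$ we have $\sigma^2\sim p^{-1/2}$. So any positive tame bounds there satisfy
$$
U/L\ge\exp\big((1/8-o(1))\sqrt p\,\big).
$$

We can now say exactly how far the Lambert-type approximation asked for in [14] extends along tame curves in $D$.

{\bf Corollary 6.1.} {\it Let $\beta=\beta(p)\in(0,p/2]$ be tame. A tame function $F$ with $B(p,\beta(p))\sim F(p)$ as $p\to\infty$ exists if and only if
$$
\ln(p/\beta)=o(\sqrt p)\qquad\mbox{or}\qquad p=O(\ln(p/\beta)).
$$
In the first case (1.3) holds. In the second, a fixed number of terms of (1.1) suffices.}

{\bf Proof.} In the first case $x\to\infty$ and $p/W^2\to\infty$, so (3.5) and (2.13) apply. In the second, $x$ is bounded and $W\to\infty$, so (5.2) applies.

If neither holds, then by (T2) $x\to\infty$ while $p/W^2$ stays bounded. Thus $\Phi(q)\ge c>0$. If $F$ existed, then $L=Fe^{-c/4}$ and $U=Fe^{c/4}$ would be tame bounds on a tail of the curve. This contradicts (6.2) with $\delta=1/4$. $\Box$

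\section{Probabilistic application. Moments of sums.}

The estimates of [14] concern the norm $|\tau[\beta]|_p=B^{1/p}(p,\beta)$, and they are asymptotically exact for each fixed $\beta$. No tame formula has this property uniformly in $\beta$.

{\bf Proposition 7.1.} {\it For every positive tame function $F$ on $D$ there are $x>0$ and $c>0$ such that, for $\beta=xe^{-p/x}$ and all large $p$,}
$$
\left|\ln\frac{F(p,\beta)}{|\tau[\beta]|_p}\right|\ge c. \eqno(7.1)
$$

{\bf Proof.} For this $\beta$, (1.1) reads $B=e^{-\beta}\sum_k(ke^{-k/x})^p\,x^k/k!$. So for fixed $x$,
$$
\lim_{p\to\infty}|\tau[\beta]|_p=\chi(x)\df\max_{k=1,2,\ldots}ke^{-k/x}.
$$
The equality $\chi(x)=x/e$ holds exactly at the positive integers. By (T1), $\chi$ is not tame.

On the other hand, the limit $f(x)=\lim_{p\to\infty}F(p,xe^{-p/x})$ exists in $[0,\infty]$ by (T2), and it is tame where it is finite. Hence $f(x)\ne\chi(x)$ for some $x$. $\Box$

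Let $\eta_1,\ldots,\eta_n$ be independent and non-negative, with $\sum{\bf E}\eta_j=a$ and $\sum{\bf E}\eta_j^p=b$, where $a,b>0$ and $p\ge2$. Schechtman [16] proved that, over all $n$ and all such families,
$$
\sup{\bf E}\Big(\sum_j\eta_j\Big)^p=(b/a)^{p/(p-1)}\,B\big(p,(a^p/b)^{1/(p-1)}\big). \eqno(7.2)
$$
For $a=b=\beta$ the right side is $B(p,\beta)$. So Proposition 7.1 has the following consequence.

{\bf Corollary 7.1.} {\it Suppose that $|\sum\eta_j|_p\le F(p,a,b)$ for all such families and all $p\ge2$, with $F$ tame. Then there are $x,c>0$ such that, for all large $p$, every family with $a=b=xe^{-p/x}$ satisfies}
$$
\Big|\sum_j\eta_j\Big|_p\le e^{-c}\,F(p,a,b).
$$

In other words, every tame Rosenthal-type inequality in terms of $p,a,b$ loses an exponential factor $e^{cp}$ in the $p$th moment for some values of $a$ and $b$.

\section{Concluding remarks.}

{\bf A.} The range $p<2\beta$ is not treated here. For fixed integer $p$, the function $B(p,\cdot)$ is a polynomial, so there is no obstruction in that direction. It would be interesting to find the optimal gap between these two regimes.

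{\bf B.} The threshold $K$ in Proposition 6.1 must depend on $L$ and $U$, because (5.2) gives arbitrarily accurate tame bounds on any region where $x$ is bounded. Our proof gives no estimate of $K$ in terms of the length of the formulas.

\vspace{4mm}

\begin{center}
{\bf References.}
\end{center}

{\bf 1. T. D. Ahle.} {\it Sharp and simple bounds for the raw moments of the binomial and Poisson distributions.} Statist. Probab. Lett. 182 (2022), 109306; arXiv:2103.17027.

{\bf 2. J. P. Bell, S. Gerhold, M. Klazar, F. Luca.} {\it Non-holonomicity of sequences defined via elementary functions.} Ann. Comb. 12 (2008), 1--16.

{\bf 3. D. Berend, T. Tassa.} {\it Improved bounds on Bell numbers and on moments of sums of random variables.} Probab. Math. Statist. 30 (2010), 185--205.

{\bf 4. N. G. de Bruijn.} {\it Asymptotic Methods in Analysis.} North-Holland, Amsterdam, 1958.

{\bf 5. R. M. Corless, D. J. Jeffrey.} {\it The Wright $\omega$ function.} Lecture Notes in Comput. Sci. 2385, Springer, 2002, 76--89.

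{\bf 6. W. F. Donoghue.} {\it Monotone Matrix Functions and Analytic Continuation.} Springer, 1974.

{\bf 7. L. van den Dries.} {\it Tame Topology and O-minimal Structures.} Cambridge University Press, 1998.

{\bf 8. L. van den Dries, A. Macintyre, D. Marker.} {\it Logarithmic-exponential power series.} J. London Math. Soc. 56 (1997), 417--434.

{\bf 9. L. van den Dries, P. Speissegger.} {\it The field of reals with multisummable series and the exponential function.} Proc. London Math. Soc. 81 (2000), 513--565.

{\bf 10. C. Elbert.} {\it Strong asymptotics of the generating polynomials of the Stirling numbers of the second kind.} J. Approx. Theory 109 (2001), 198--217.

{\bf 11. M. Klazar.} {\it Bell numbers, their relatives, and algebraic differential equations.} J. Combin. Theory Ser. A 102 (2003), 63--87.

{\bf 12. L. Kuipers, H. Niederreiter.} {\it Uniform Distribution of Sequences.} Wiley, 1974.

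{\bf 13. L. Moser, M. Wyman.} {\it An asymptotic formula for the Bell numbers.} Trans. Roy. Soc. Canada, Sect. III, 49 (1955), 49--54.

{\bf 14. E. Ostrovsky, L. Sirota.} {\it Non-asymptotic estimation for Bell function, with probabilistic applications.} arXiv:1712.08804 (2017).

{\bf 15. R. B. Paris.} {\it The asymptotics of the Touchard polynomials.} arXiv:1606.07883 (2016).

{\bf 16. G. Schechtman.} {\it Extremal configurations for moments of sums of independent positive random variables.} In: Banach Spaces and their Applications in Analysis, de Gruyter, 2007, 183--191.

{\bf 17. P. Speissegger.} {\it The Pfaffian closure of an o-minimal structure.} J. Reine Angew. Math. 508 (1999), 189--211.

{\bf 18. J.-C. Tougeron.} {\it Sur les ensembles semi-analytiques avec conditions Gevrey au bord.} Ann. Sci. \'Ecole Norm. Sup. 27 (1994), 173--208.

\end{document}
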